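\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[breaklinks]{hyperref}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{{\tt T}}
\newcommand{\F}{{\tt F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rms}{rms}

\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
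\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{The typical convergence rate of reflective block Kaczmarz algorithms\\ for systems of full row rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of the cyclic reflective block Kaczmarz algorithm of [Shao, arXiv:2407.19226] is governed by the inverse eigengap $\eta_Z(A)$ of a product of block Householder matrices, where $Z$ is a partition of the rows of $A$. This quantity changes under left orthogonal actions, and its relation to the singular values and to the block sizes has remained unclear. In this paper, we determine this relation in two settings. First, let $A$ be any matrix of full row rank with at least four rows, and let $P$ be a Haar orthogonal matrix. We express the root mean square of $\eta_Z(PA)$ through the singular values of $A$. For single rows, and for any number $p\ge2$ of equal blocks, the formula is exact up to absolute constants. Second, let $A$ be an $n\times n$ matrix with i.i.d.\ centred subgaussian entries, and suppose that the probability that three random rows lie in three different blocks tends to $\vartheta>0$. We prove that $\eta_Z(A)/\sqrt{\vartheta n^{3}}$ has an explicit limit law, which depends neither on the distribution of the entries nor on the partition. On such systems, two blocks need $O(\kappa)$ sweeps, where $\kappa$ is the condition number, while three or more equal blocks need of the order of $\kappa^{3/2}$ sweeps.
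\end{abstract}

\section{Introduction}

The Kaczmarz method solves a linear system by projecting onto one equation at a time. When the projections are replaced by reflections, the iterates stay on a sphere around the solution, and the solution is recovered by averaging. A randomised algorithm of this kind was proposed by Steinerberger \cite{steinerberger}, a cyclic one by Shao \cite{shao23}, and block versions of both by Shao \cite{shao24}. In this paper, we study how fast the cyclic algorithms are.

Let $A$ be an $m\times n$ real matrix of full row rank and let $\bb\in\RR^m$. Let $Z=\{Z_1,\ldots,Z_p\}$ be a partition of $\{1,\ldots,m\}$ into consecutive blocks, and let $A_{Z_j},\bb_{Z_j}$ be the corresponding parts of $A,\bb$. Starting from any $\x_0$, the algorithm computes
\be\label{alg}
\x_{k+1}=\x_k-2A_{Z_j}^+(A_{Z_j}\x_k-\bb_{Z_j}),\qquad j=(k\bmod p)+1,
\ee
and returns the average of $\x_0,\x_p,\ldots,\x_{(N-1)p}$. One sweep through the blocks multiplies the error by the orthogonal matrix
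\[
\HH_Z(A)=(I-2A_{Z_p}^+A_{Z_p})\cdots(I-2A_{Z_1}^+A_{Z_1}).
\]
Write its eigenvalues as $e^{2i\theta_\ell}$ with $\theta_\ell\in[0,\pi)$. Following \cite{shao24}, put
\[
\eta_Z(A)=\frac{1}{\min_{\ell:\theta_\ell\ne0}\sin\theta_\ell},
\]
and write $\eta(A)$ when the blocks are single rows. The number of sweeps needed to halve every initial error lies between $\eta_Z(A)$ and $\lceil2\eta_Z(A)\rceil$, see Proposition \ref{prop:sweeps}. For comparison, the randomised algorithms \cite{steinerberger,sv} use of the order of $\kappa_\F^2=\|A\|_\F^2\|A^+\|^2$ rows, that is, $\kappa_\F^2/m$ sweeps.

So the basic question is how large $\eta_Z(A)$ is. In \cite{shao23} it is shown that $\eta(A)=O(\kappa^2\log m)$ for invertible $A$, where $\kappa=\|A\|\|A^+\|$. In \cite[Section 5.2]{shao24} it is suggested that $\eta(A)$ should be close to $1/\sigma_{\min}(A)$ when the rows have unit norm, and close to $\kappa$ for random matrices. This would be a quadratic speed-up. The perturbation bounds given there are informative when $A$ is nearly orthogonal. The same paper observes that $\eta(PA)\neq\eta(A)$ in general for orthogonal $P$, and it leaves the block case for further study. Below we describe our two results on these questions.

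\subsection{Arbitrary matrices under left orthogonal actions}

Some orthogonal $P$ makes the rows of $PA$ mutually orthogonal, and then $\eta_Z(PA)=1$. Hence the singular values can determine $\eta_Z$ only for a typical $P$. We show that they do. Define
\begin{align}
\Phi_1(A)&=\frac{\|A\|_\F\|A^+\|+\|A\|\|A^+\|_\F}{\sqrt m},\label{Phi1}\\
\Phi_2(A)&=\frac{\sqrt{\|A^+\|_\F^2-\|A^+\|^2}}{m}\left(\Big\|AA^\T-\frac{\|A\|_\F^2}{m}I\Big\|_\F\|A^+\|+\|A\|^2\|A^+\|_\F\right).\label{Phi2}
\end{align}
Both depend only on the singular values, and $2\le\Phi_1\le2\kappa$, $\Phi_2\le2\kappa^2$. With $f_j=|Z_j|/m$, let
\be\label{theta}
\vartheta_Z=1-3\sum_jf_j^2+2\sum_jf_j^3 .
\ee
This is the probability that three independent uniformly chosen rows lie in three different blocks. It vanishes for two blocks, and it equals $(1-1/p)(1-2/p)\ge2/9$ for $p\ge3$ equal blocks.

We prove that for every $A$ of full row rank with $m\ge4$, every $Z$, and $P$ Haar distributed on $O(m)$ (see Theorem \ref{thm:haar}),
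\be\label{intro1}
c\,\vartheta_Z\,(\Phi_1+\Phi_2)\le\big(\E[\eta_Z(PA)^2]\big)^{1/2}\le C(\Phi_1+\Phi_2),
\ee
where $c,C>0$ are absolute constants. For two equal blocks the order is $\Phi_1$. No logarithmic factor is lost. The table lists the resulting orders of the number of sweeps for some spectra (the constants may depend on $\beta$).

\begin{center}
\begin{tabular}{l|c|c|c}
singular values & two equal blocks & $p\ge3$ equal blocks & randomised\\ \hline
one is $1/\kappa$, the others are $1$ & $\kappa$ & $\kappa$ & $\kappa^2$\\
$(k/m)^\beta$, $0<\beta<1/2$ & $\kappa$ & $\kappa$ & $\kappa^2$\\
$(k/m)^\beta$, $\beta>1/2$ & $\kappa$ & $\kappa^2/\sqrt m$ & $\kappa^2$\\
half are $1/\kappa$, half are $1$ & $\kappa$ & $\kappa^2$ & $\kappa^2$\\
one is $1$, the others are $1/\sqrt m$ & $\sqrt m$ & $m$ & $1$
\end{tabular}
\end{center}

Thus the quadratic speed-up does occur, but for three or more equal blocks it depends on there being few small singular values. The last line shows that the cyclic algorithm can also be slower than the randomised one by a factor $m$.

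\subsection{A universal limit law for random square matrices}

The limit law of the condition number of a square random matrix was found by Edelman \cite{edelman} for Gaussian entries, and Tao and Vu \cite{taovu} showed that it does not depend on the distribution of the entries. We prove the corresponding statement for $\eta_Z$, with no rotation applied. Let $A$ be $n\times n$ with i.i.d.\ subgaussian entries of mean $0$ and variance $1$, for example random signs. Take any sequence of partitions with $\vartheta_Z\to\vartheta>0$. Then for every $t>0$ (see Theorem \ref{thm:univ}),
\be\label{intro2}
\lim_{n\to\infty}\PP\big[\eta_Z(A)\le t\,n^{3/2}\big]=F\Big(\frac1t\sqrt{\frac{\vartheta}{6}}\Big),
\ee
where $F$ is the Fredholm determinant \eqref{F}. Here $\kappa$ has order $n$, so $\eta_Z(A)$ has order $\kappa^{3/2}$, and $\eta(A)\approx\kappa$ fails for square random matrices. Still, the cyclic single-row algorithm uses of the order of $n^{5/2}$ reflections, against $n^3$ for the randomised one. Grouping the rows into $p\ge3$ equal blocks only rescales the limit law by $\sqrt{(1-1/p)(1-2/p)}$.

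\subsection{Method and related work}

The Cayley transform of $\HH_Z(A)$ is linear in the matrix of signs that records which block comes first. We split this matrix into a part of rank at most two and a part $K$ with zero row sums. The first part contributes at most $2\kappa$. The second has squared norm $m^2\vartheta_Z/3$, so it vanishes for two blocks. The main observation is that $K$ belongs to a single irreducible representation of the permutation group, and also, when read as a tensor of order four, of the orthogonal group. This gives exact second moments and an exact comparison with Gaussian matrices.

Several ingredients are borrowed. The splitting is an instance of Hoeffding's decomposition. The comparison of Haar and Gaussian matrices through the polar decomposition goes back to Marcus and Pisier \cite{mp}, see also \cite{tropp}, and the decoupling step is a standard one for Gaussian chaos \cite{kwapien}. The facts on small singular values are taken from \cite{taovu,rv,rr}. The function $F$ comes from Borodin's biorthogonal ensembles \cite{borodin} and the matrix model of \cite{lsz,defosseux}.

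For the Kaczmarz and SOR methods with relaxation parameter below $2$, random reordering was studied by Oswald and Zhou \cite{oz}. Recent work gives worst-case bounds for the cyclic order \cite{yd} and error curves on large random systems when the dimension tends to infinity first \cite{desa}. These results concern contractions, and they do not estimate the eigengap of a product of reflections. Porod \cite{porod} studied products of uniformly random reflections as a random walk on $O(n)$. Universality of the running time of numerical algorithms was put forward in \cite{dmot}.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_\F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the entrywise inner product of vectors, matrices or tensors, and $\circ$ for the entrywise product. The standard basis is $\e_1,\ldots,\e_m$, the all-ones vector is $\one$, and $\Pi=I-\one\one^\T/m$. Singular values are listed in \emph{increasing} order, $\sigma_1\le\cdots\le\sigma_m$. We put
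\[
G=AA^\T,\qquad\lambda_k=\sigma_k^2,\qquad\Lambda=\diag(\lambda_1,\ldots,\lambda_m),\qquad B=\Lambda^{-1/2}.
\]
For a random number or matrix $Y$ we write $\rms(Y)=(\E\|Y\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants, except that in statements about matrices with i.i.d.\ entries they may depend on the distribution of an entry.

\subsection{Averages over groups}

The following is standard, see \cite{fh}.

\begin{prop}[Schur orthogonality]\label{prop:schur}
Let a compact group act orthogonally on a Euclidean space. Let $\mathcal U$ be an absolutely irreducible invariant subspace, with orthogonal projection $\operatorname{pr}$, and let $g$ be Haar distributed. For $T,T'\in\mathcal U$ and any vectors $\alpha,\alpha'$,
\[
\E[\langle T,g\alpha\rangle\langle T',g\alpha'\rangle]=\frac{\langle T,T'\rangle\langle\operatorname{pr}\alpha,\operatorname{pr}\alpha'\rangle}{\dim\mathcal U}.
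\]
Moreover, $g\mapsto\langle T,g\alpha\rangle$ is orthogonal in $L^2$ to all matrix coefficients of any representation that does not contain $\mathcal U$.
\end{prop}

We use three absolutely irreducible representations. Let $m\ge4$.
\begin{itemize}
\item The skew-symmetric matrices with zero row sums, under simultaneous permutations of rows and columns \cite[Proposition 3.12]{fh}. The dimension is $\binom{m-1}{2}$.
\item The symmetric matrices of trace zero, under conjugation by $O(m)$. The dimension is $(m-1)(m+2)/2$.
\item The following space $\V$, under $O(m)$. Let $\W=\wedge^2\mathrm{Sym}^2\RR^m$ be the space of tensors with $T_{abcd}=T_{bacd}=-T_{cdab}$, and let $\V\subset\W$ consist of those whose contractions over any two indices vanish. Since $\W$ is the Schur module of shape $(3,1)$, irreducibility of $\V$ is Weyl's theorem \cite[Section 19.5]{fh}.
\end{itemize}
Put $d=\dim\V\le m^4$. Up to sign there are two contractions on $\W$, one with symmetric and one with skew-symmetric values. So $d\ge\dim\W-m^2>m^2$. Hence $\V$ does not occur in $\RR^m\otimes\RR^m$, nor in the orthogonal complement of $\V$ in $\W$.

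\subsection{Results from probability}

The first result is Chevet's inequality \cite{gordon}, combined with the Gaussian Poincar\'e inequality.

\begin{prop}\label{prop:chevet}
If $\Gamma\in\RR^{m\times m}$ has independent $N(0,1/m)$ entries and $M_1,M_2$ are fixed, then
$\rms(M_1\Gamma M_2)\le2m^{-1/2}(\|M_1\|\|M_2\|_\F+\|M_1\|_\F\|M_2\|)$.
\end{prop}

\begin{prop}[Theorem 2.1 of \cite{dejong}]\label{prop:dejong}
For each $n$, let $t_1,\ldots,t_n$ be independent, and let $W=\sum_{i<j}W_{ij}$, where $W_{ij}=W_{ji}$ is a function of $(t_i,t_j)$ with $\E[W_{ij}|t_i]=\E[W_{ij}|t_j]=0$. Put $v=\E W^2$. If $\max_i\sum_{j\neq i}\E W_{ij}^2=o(v)$ and $\E W^4/v^2\to3$, then $W/\sqrt v$ converges in distribution to $N(0,1)$.
\end{prop}

\begin{prop}\label{prop:iid}
Let the entries of $A\in\RR^{n\times n}$ be independent copies of a fixed subgaussian variable of mean $0$ and variance $1$. Put $s_k=\sqrt n\,\sigma_k$.
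\begin{enumerate}
\item With probability tending to $1$, the matrix $A$ is invertible, $\|A\|\le C\sqrt n$ and $\max_i\|A^{-1}\e_i\|\le n^{1/40}$. See {\rm\cite[Theorem 1.1 and Proposition 2.3]{rv}} and {\rm\cite[Proposition 3.2]{taovu}}.
\item Fix $r\ge1$. For large $n$, the distance $\delta$ from a row of $A$ to the span of $n-r$ other rows satisfies $\PP[\delta<\varepsilon\sqrt r]\le(C\varepsilon)^r+e^{-cn}$ for all $\varepsilon>0$. See {\rm\cite[Theorem 4.1]{rv}}.
\item There is a random sequence $0<s_1^\infty\le s_2^\infty\le\cdots$, whose law does not depend on that of the entries, such that $(s_1,\ldots,s_J)$ converges in distribution to $(s_1^\infty,\ldots,s_J^\infty)$ for every $J$. See {\rm\cite[Theorem 1]{rr}} and {\rm\cite[Section 6]{taovu}}.
\end{enumerate}
\end{prop}

Finally, define the Fredholm determinant
\be\label{F}
F(s)=\det(I-\mathcal B)_{L^2(0,s)},\qquad
\mathcal B(x,y)=\sum_{j,k\ge0}\frac{(-x)^j}{j!\,\Gamma(\frac{j+1}2)}\,\frac{(-y^2)^k}{k!\,(2k)!}\,\frac{2}{j+2k+1}.
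\ee

\begin{prop}\label{prop:mb}
Let $n$ be even, let $A\in\RR^{n\times n}$ be standard Gaussian, and let $\Omega$ be block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then $\PP[\sqrt{n/2}\,\sigma_{\min}(A^\T\Omega A)>s]\to F(s)$ for every $s>0$.
\end{prop}

Indeed, the positive eigenvalues of $iA^\T\Omega A$ have density proportional to $\prod_{j<k}(x_j-x_k)(x_j^2-x_k^2)\prod_je^{-x_j}$ \cite{lsz,defosseux}, and the limit of this ensemble at the origin is found in \cite{borodin}; see also \cite{cgs} for the gap probability.

\section{A formula for $\eta_Z(A)$}

Throughout this section $A$ has full row rank. Define the skew-symmetric matrix $S$ by $S_{ij}=\sgn(a-b)$ for $i\in Z_a$, $j\in Z_b$.

\begin{lem}\label{lem:cayley}
Let $X=G^{-1/2}(S\circ G)G^{-1/2}$. Then $\HH_Z(A)$ has no nonzero fixed vector in the row space of $A$, and $\eta_Z(A)^2=1+\|X\|^2$.
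\end{lem}

\begin{proof}
Apply one sweep to a vector $\vv$. The $j$-th reflection subtracts $2A_{Z_j}^\T\y_j$, where
\[
A_{Z_j}A_{Z_j}^\T\y_j=A_{Z_j}\Big(\vv-2\sum_{i<j}A_{Z_i}^\T\y_i\Big).
\]
These equations say that $(G+S\circ G)\y=A\vv$. So $\HH_Z(A)=I-2A^\T(G+S\circ G)^{-1}A$, which is the formula of \cite[Section 5.1]{shao24}. This matrix is the identity on the null space of $A$. The columns of $A^\T G^{-1/2}$ form an orthonormal basis of the row space, and in this basis $I-\HH_Z(A)$ equals $2(I+X)^{-1}$. Since $|1-e^{2i\theta}|=2\sin\theta$, the number $\eta_Z(A)$ is the spectral radius of $I+X$. As $X$ is skew-symmetric, the claim follows.
\end{proof}

The next statement shows that $\eta_Z$ measures the running time from both sides. An upper bound of this form is in \cite{shao23,shao24}.

\begin{prop}\label{prop:sweeps}
Let $N$ be the least integer such that $\|\x_*-\frac1N\sum_{j<N}\x_{jp}\|\le\frac12\|\x_*-\x_0\|$ for every $\x_0$, where $\x_*$ is the solution nearest to $\x_0$. Then $\eta_Z(A)<N\le\lceil2\eta_Z(A)\rceil$.
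\end{prop}

\begin{proof}
The error lies in the row space. Averaging multiplies its component with eigenvalue $e^{2i\theta}$ by a number of modulus $|\sin N\theta|/(N\sin\theta)\le\eta_Z/N$. This gives the upper bound. Take $\theta\le\pi/2$ with $\sin\theta=1/\eta_Z$. If $N\le\eta_Z$, then $N\theta\le\pi/2$, and the modulus is at least $2/\pi>1/2$.
\end{proof}

Now put $\g=S\one/m$, $D=\diag(\g)$ and $K=\Pi S\Pi$. Then
\be\label{split}
S=\g\one^\T-\one\g^\T+K,\qquad\|D\|\le1,\quad\tr D=0,\quad K^\T=-K,\quad K\one=0,\quad|K_{ij}|\le3.
\ee

\begin{lem}\label{lem:K}
Let $\gamma=\|D\|_\F^2/m$. Then
\[
\gamma=\frac{1-\sum_jf_j^3}{3}\ge\frac{\vartheta_Z}3,\qquad\|K\|_\F^2=\frac{\vartheta_Zm^2}{3},\qquad\|K\|\ge\frac{\vartheta_Zm}{12}.
\]
In particular, for two blocks we have $K=0$ and $\gamma=f_1f_2$.
\end{lem}

\begin{proof}
Cut $(0,1]$ into consecutive intervals of lengths $f_1,\ldots,f_p$. On $Z_j$, the vector $\g$ equals the mean of $2t-1$ over the $j$-th interval. Hence $\frac13=\int_0^1(2t-1)^2dt=\gamma+\frac13\sum_jf_j^3$. So $3\gamma$ is the probability that three random rows are not all in one block, which is at least $\vartheta_Z$. The three terms of $S$ in \eqref{split} are orthogonal, so $\|K\|_\F^2=m^2(1-\sum_jf_j^2-2\gamma)=\vartheta_Zm^2/3$.

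The matrix $K$ is the compression of $(\sgn(i-j))_{i,j}$ to the vectors that are constant on blocks and orthogonal to $\one$. The latter matrix is skew-circulant, with singular values $|\cot\frac{(2k-1)\pi}{2m}|$, $1\le k\le m$. So the $j$-th largest singular value of $K$ is at most $2m/j$, and
$\|K\|_\F^2\le\int_0^\infty\min(\|K\|,2m/x)^2dx=4m\|K\|$.
\end{proof}

By \eqref{split}, $S\circ G=DG-GD+K\circ G$. Write $G=U\Lambda U^\T$ with $U$ orthogonal. Then $U^\T XU=X_1+X_2$, where
\be\label{X12}
X_1=B\,U^\T DU\,B^{-1}-B^{-1}U^\T DU\,B,\qquad X_2=B\,U^\T\big(K\circ(U\Lambda U^\T)\big)U\,B .
\ee
Note that $\|X_1\|\le2\kappa$. In particular, $\eta_Z(A)=O(\kappa)$ for two blocks, as is familiar from the theory of principal angles between two subspaces.

\section{Convergence rate under left orthogonal actions}

In this section $A$ has full row rank, $m\ge4$, and $P$ is Haar distributed on $O(m)$. Our goal is Theorem \ref{thm:haar}. Replacing $A$ by $PA$ replaces $U$ by $PU$, which is again Haar distributed. So we may take $U=P$ in \eqref{X12}. We abbreviate
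\[
\eta=\eta_Z(PA),\qquad\bar\lambda=\frac{\tr\Lambda}{m},\qquad\Lambda_0=\Lambda-\bar\lambda I,\qquad\tau^2=\sum_{k\ge2}\frac1{\lambda_k},
\]
so that $\Phi_2=\frac{\tau}{m}(\|\Lambda_0\|_\F\|B\|+\lambda_m\|B\|_\F)$.

For any skew-symmetric $K$ with $K\one=0$ and any $L=\diag(\ell_1,\ldots,\ell_m)$, define
\[
\Psi(K,L)=P^\T\big(K\circ(PLP^\T)\big)P .
\]
Thus $X_2=B\Psi(K,\Lambda)B$. The entries of $\Psi$ are
\be\label{tensor}
\Psi(K,L)_{kl}=\langle T_K,P^{\otimes4}\alpha_{kl}(L)\rangle,
\ee
where
\[
T_K=\sum_{i,j}K_{ij}\,\e_i\otimes\e_i\otimes\e_j\otimes\e_j,\qquad\alpha_{kl}(L)=\sum_r\ell_r\,\e_k\otimes\e_r\otimes\e_r\otimes\e_l .
\]
Since $K$ is skew-symmetric, $T_K\in\W$. Each contraction of $T_K$ is a diagonal matrix made of the row sums, the column sums or the diagonal entries of $K$, so it vanishes. Therefore
\[
T_K\in\V,\qquad\langle T_K,T_{K'}\rangle=\langle K,K'\rangle .
\]
Both bounds in \eqref{intro1} come from this fact.

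\subsection{The upper bound}

\begin{lem}\label{lem:compare}
Let $\Gamma_1,\ldots,\Gamma_4$ be independent $m\times m$ matrices with independent $N(0,1/m)$ entries. They can be coupled with $P$ so that, for some numbers $\beta_1,\beta_2\ge e^{-5}/16$ and all diagonal $L$,
\[
\E[\Gamma_1^\T D\Gamma_4\,|\,P]=\beta_1P^\T DP,\qquad
\E\big[\Gamma_1^\T\big(K\circ(\Gamma_2L\Gamma_3^\T)\big)\Gamma_4\,\big|\,P\big]=\beta_2\Psi(K,L).
\]
\end{lem}

\begin{proof}
The matrix $\Gamma=\frac12(\Gamma_1+\cdots+\Gamma_4)$ has the same law as $\Gamma_1$. Write $\Gamma=RP$ with $R=(\Gamma\Gamma^\T)^{1/2}$. Then $P$ is Haar distributed and independent of $R$, and the law of $R$ is invariant under orthogonal conjugation.

The $(k,l)$ entry of the matrix in the second expectation is $\langle T_K,(\Gamma_1\otimes\cdots\otimes\Gamma_4)\alpha\rangle$, with $\alpha=\alpha_{kl}(L)$. The matrices $\Xi_s=\Gamma_s-\Gamma/2$ are jointly Gaussian, centred and independent of $\Gamma$, and $\E[(\Xi_s)_{ia}(\Xi_{s'})_{jb}]$ is a constant multiple of $\delta_{ij}\delta_{ab}$. Expand by Wick's formula. Every pairing of two factors $\Xi_s$ contracts two indices of $T_K$, and so gives zero. Hence the conditional expectation of the entry given $\Gamma$ is
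\[
\tfrac1{16}\langle T_K,\Gamma^{\otimes4}\alpha\rangle=\tfrac1{16}\langle R^{\otimes4}T_K,P^{\otimes4}\alpha\rangle .
\]
The operator $\E[R^{\otimes4}]$ preserves $\W$ and commutes with $O(m)$. As $\V$ occurs in $\W$ only once, this operator acts on $\V$ as a scalar $\beta$. By \eqref{tensor}, the second identity holds with $\beta_2=\beta/16$.

To bound $\beta$, note that $\E[\log R]=\mu I$, where $\mu=\frac1m\E\log|\det\Gamma|$. Take a unit tensor $T\in\V$. Jensen's inequality, applied to the spectral measure of $T$ and then to the expectation, gives
\[
\beta=\E\langle T,R^{\otimes4}T\rangle\ge\exp\E\langle T,\log(R^{\otimes4})T\rangle=e^{4\mu}.
\]
Now $(\det\Gamma)^2$ is distributed as $\prod_{j=1}^m(\chi_j^2/m)$, and $\E\log(\chi_j^2/j)\ge\E\log\chi_1^2>-1.3$ by concavity. Since $m!\ge(m/e)^m$, we get $2\mu\ge-2.3$ and $\beta\ge e^{-5}$.

The first identity is the same argument with two factors, applied to the traceless symmetric matrix $D$. It gives $\beta_1\ge e^{2\mu}/4$.
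\end{proof}

\begin{lem}\label{lem:upper}
We have $\rms(X_1)\le C\Phi_1$ and $\rms(X_2)\le C\Phi_2$.
\end{lem}

\begin{proof}
Let $M,B'$ be fixed matrices. Apply Proposition \ref{prop:chevet} first to $\Gamma_1$ and then to $\Gamma_4$, and use $\E\|M\Gamma_4B'\|_\F^2=\|M\|_\F^2\|B'\|_\F^2/m$. We obtain
\be\label{twice}
\rms(B\Gamma_1^\T M\Gamma_4B')\le\frac Cm\Big(\|M\|_\F\big(\|B\|\|B'\|_\F+\|B\|_\F\|B'\|\big)+\|M\|\|B\|_\F\|B'\|_\F\Big).
\ee
Take $M=D$ and $B'=B^{-1}$. Since $\|D\|\le1$, $\|D\|_\F\le\sqrt m$ and $\|B\|_\F\le\sqrt m\|B\|$, the right side is at most $C\Phi_1$. The first claim follows from Lemma \ref{lem:compare} and Jensen's inequality.

For the second claim, $\Psi(K,I)=0$, so $X_2=B\Psi(K,\Lambda_0)B$. Let $B'$ be $B$ with its first diagonal entry replaced by $0$. Then $B\Psi(K,\Lambda_0)B'$ is $X_2$ with its first column set to zero. By skew-symmetry, that column is minus the first row, which is still present. Thus
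\[
\|X_2\|\le2\|B\Psi(K,\Lambda_0)B'\|.
\]
Also $\|B'\|_\F=\tau$ and $\|B\|_\F\|B'\|\le(\|B\|+\tau)\|B'\|\le2\|B\|\tau$. We use Lemma \ref{lem:compare}, and then \eqref{twice} conditionally on $M=K\circ(\Gamma_2\Lambda_0\Gamma_3^\T)$. It remains to show that
\be\label{Mbounds}
\E\|M\|_\F^2\le\|\Lambda_0\|_\F^2,\qquad\E\|M\|^2\le C\lambda_m^2 .
\ee
The first bound holds because $\E\|M\|_\F^2=\|K\|_\F^2\|\Lambda_0\|_\F^2/m^2$.

For the second, fix unit vectors $\x,\y$, and let $\nu_s$ be the singular values of $\diag(\x)K\diag(\y)$. By \eqref{split}, $\sum_s\nu_s^2\le9$. The variable $\x^\T M\y$ is distributed as $\frac1m\sum_{r,s}(\lambda_r-\bar\lambda)\nu_s\xi_{rs}\xi'_{rs}$, with independent standard Gaussians $\xi_{rs},\xi'_{rs}$. We have $|\lambda_r-\bar\lambda|\le\lambda_m$, and $\E e^{u\xi\xi'}=(1-u^2)^{-1/2}\le e^{u^2}$ for $|u|\le1/2$. Therefore
\[
\E\exp\Big(\frac{m}{6\lambda_m}\x^\T M\y\Big)\le e^{m/4}.
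\]
The norm $\|M\|$ is at most twice the maximum of $\x^\T M\y$ over a $1/4$-net of the sphere, which can be chosen with at most $9^m$ points. So $\PP[\|M\|>12u\lambda_m]\le81^me^{m/4-um}$ for all $u>0$. This proves \eqref{Mbounds}.
\end{proof}

\subsection{The lower bound}

We first compute the covariances of the entries of $\Psi$ exactly.

\begin{lem}\label{lem:cov}
Fix $k\ne l$. Let $\omega_r=2$ for $r\in\{k,l\}$ and $\omega_r=1$ otherwise, and put $\hat\ell=\sum_r\omega_r\ell_r/(m+2)$. Then
\[
\E[\Psi(K,L)_{kl}\Psi(K',L')_{kl}]=\frac{\langle K,K'\rangle}{8d}\Big(\sum_r\omega_r(\ell_r-\hat\ell)\ell_r'-\frac2m(\ell_k-\ell_l)(\ell'_k-\ell'_l)\Big).
\]
\end{lem}

\begin{proof}
By \eqref{tensor} and Proposition \ref{prop:schur}, we have to project $\alpha_{kl}(L)$ onto $\V$. Put $E_{ab}=\frac12(\e_a\e_b^\T+\e_b\e_a^\T)$ and $E\wedge E'=\frac12(E\otimes E'-E'\otimes E)$. The projection of $\alpha_{kl}(L)$ onto $\W$ is $\sum_r\ell_rw_r$, where $w_r=E_{kr}\wedge E_{rl}$. The tensors $w_r$ are orthogonal, and $\|w_r\|^2=\omega_r/8$.

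The orthogonal complement of $\V$ in $\W$ is spanned by the tensors $\sum_rE_{ar}\wedge E_{rb}$ and $E_{ab}\wedge I$. For $\{a,b\}=\{k,l\}$ these are, up to sign,
\[
z_1=\sum_rw_r,\qquad z_2=E_{kl}\wedge I .
\]
The others transform differently under sign changes of the coordinates, so they are orthogonal to $z_1,z_2$ and all $w_r$. We have $\langle w_l,z_2\rangle=-\langle w_k,z_2\rangle=1/4$, and $\langle w_r,z_2\rangle=0$ for other $r$. Hence $z_1\perp z_2$. Finally, $\|z_1\|^2=(m+2)/8$ and $\|z_2\|^2=m/4$. Subtracting the components along $z_1$ and $z_2$ gives the formula.
\end{proof}

\begin{lem}\label{lem:lower}
We have $\rms(\eta)\ge c\sqrt\gamma\,\Phi_1$ and $\rms(\eta)\ge c\,\vartheta_Z\Phi_2$.
\end{lem}

\begin{proof}
The entries of $X_1$ are matrix coefficients of $\RR^m\otimes\RR^m$, so they are orthogonal in $L^2$ to the entries of every $\Psi(K',L')$. By Lemma \ref{lem:cayley}, for each $k$,
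\be\label{row}
\E\eta^2\ge1+\sum_l\E(X_1)_{kl}^2+\sum_l\E(X_2)_{kl}^2 .
\ee

For $k\ne l$, Proposition \ref{prop:schur} gives $\E(P^\T DP)_{kl}^2=\gamma m/((m-1)(m+2))\ge\gamma/(2m)$. Since $\gamma\le1$,
\[
\E\eta^2\ge1+\frac{\gamma}{2m}\sum_l\Big(\frac{\lambda_l}{\lambda_k}+\frac{\lambda_k}{\lambda_l}-2\Big)\ge\frac{\gamma}{2m}\Big(\frac{\|A\|_\F^2}{\lambda_k}+\lambda_k\|B\|_\F^2\Big).
\]
Taking $k=1$ and $k=m$ proves the first claim.

Next, use Lemma \ref{lem:cov} with $L=L'=\Lambda$. The bracket equals
\[
\sum_r(\lambda_r-\hat\lambda)^2+(\lambda_k-\hat\lambda)^2+(\lambda_l-\hat\lambda)^2-\frac2m(\lambda_k-\lambda_l)^2\ \ge\ \|\Lambda_0\|_\F^2+\Big(\frac12-\frac2m\Big)(\lambda_k-\lambda_l)^2,
\]
which is at least $\|\Lambda_0\|_\F^2$ as $m\ge4$. So \eqref{row} with $k=1$, Lemma \ref{lem:K} and $d\le m^4$ give
\be\label{low2}
\rms(\eta)\ge c\sqrt{\vartheta_Z}\;\frac{\tau}{m}\|\Lambda_0\|_\F\|B\|.
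\ee

The other term of $\Phi_2$ need not be visible in a single row, so we test against a random matrix of rank two. We may assume $K\ne0$. Choose unit singular vectors with $K\vv=\|K\|\uu$. They are orthogonal to each other and to $\one$. Put $K'=\uu\vv^\T-\vv\uu^\T$, so that $\langle K,K'\rangle=2\|K\|$ and $\|K'\|_\F^2=2$. Let $B''$ be $B$ with its last diagonal entry replaced by $0$, and define
\[
H=B''\,\Psi(K',\e_m\e_m^\T)\,B'',\qquad\rho=\sum_{k,l<m,\ k\ne l}\frac1{\lambda_k\lambda_l}.
\]
Since $K'\circ(P\e_m\e_m^\T P^\T)=\diag(P\e_m)K'\diag(P\e_m)$, the rank of $H$ is at most two. Hence $\langle X_1+X_2,H\rangle\le\sqrt2\,\eta\,\|H\|_\F$. For $k,l<m$, $L=\Lambda$ and $L'=\e_m\e_m^\T$, the bracket in Lemma \ref{lem:cov} is
\[
\lambda_m-\hat\lambda\ge\frac{m}{m+2}(\lambda_m-\bar\lambda)\ge\frac23(\lambda_m-\bar\lambda).
\]
For $L=L'=\e_m\e_m^\T$ it is at most $1$. As $\E\langle X_1,H\rangle=0$, we get
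\[
\E\langle X_1+X_2,H\rangle\ge\frac{\|K\|(\lambda_m-\bar\lambda)\rho}{6d},\qquad\E\|H\|_\F^2\le\frac{\rho}{4d}.
\]
Moreover $\rho\ge(\sum_{k<m}\lambda_k^{-1})(\sum_{1<l<m}\lambda_l^{-1})\ge\frac12\|B\|_\F^2\tau^2$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:K},
\be\label{low3}
\rms(\eta)\ge c\,\frac{\|K\|(\lambda_m-\bar\lambda)\sqrt\rho}{\sqrt d}\ge c\,\vartheta_Z\,\frac{\tau}{m}(\lambda_m-\bar\lambda)\|B\|_\F .
\ee
Finally, $\bar\lambda B=\Lambda B-\Lambda_0B$ and $\tau\le\sqrt m\|B\|$, so
\[
\frac\tau m\bar\lambda\|B\|_\F\le\frac\tau m\big(\|A\|_\F+\|\Lambda_0\|_\F\|B\|\big)\le\Phi_1+\frac\tau m\|\Lambda_0\|_\F\|B\| .
\]
The second claim follows from this, \eqref{low2}, \eqref{low3}, the first claim and $\gamma\ge\vartheta_Z/3$.
\end{proof}

\begin{thm}[Convergence rate under left orthogonal actions]\label{thm:haar}
There are absolute constants $c,C>0$ with the following property. Let $A\in\RR^{m\times n}$ have full row rank, $m\ge4$, and let $P$ be Haar distributed on $O(m)$. For every row partition $Z$,
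\[
c\,\vartheta_Z\big(\Phi_1(A)+\Phi_2(A)\big)\le\big(\E[\eta_Z(PA)^2]\big)^{1/2}\le C\big(\Phi_1(A)+\Phi_2(A)\big),
\]
where $\Phi_1,\Phi_2,\vartheta_Z$ are given by \eqref{Phi1}--\eqref{theta}. If $Z$ has two blocks, then
\[
c\sqrt{f_1f_2}\;\Phi_1(A)\le\big(\E[\eta_Z(PA)^2]\big)^{1/2}\le C\,\Phi_1(A).
\]
\end{thm}

\begin{proof}
We have $\eta\le1+\|X_1\|+\|X_2\|$ and $\Phi_1\ge2$, and $X_2=0$ for two blocks. So the upper bounds follow from Lemma \ref{lem:upper}. The lower bounds follow from Lemmas \ref{lem:lower} and \ref{lem:K}.
\end{proof}

\begin{rem}{\rm
(1) The lower bound is not caused by rare events. All moments of the norm of a Gaussian polynomial of degree at most four are comparable \cite[Section 3.2]{dlpg}. So the proof of Lemma \ref{lem:upper} also gives $\E\eta^4\le C(\Phi_1+\Phi_2)^4$. By the Paley--Zygmund inequality, $\eta\ge c\vartheta_Z(\Phi_1+\Phi_2)$ with probability at least $c\vartheta_Z^4$.

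(2) The theorem applies, conditionally on the singular values, to any random matrix of full row rank whose law is invariant under left orthogonal actions. An example is a matrix with $4\le m\le n$ independent $N(0,\Sigma)$ rows, for any positive definite $\Sigma$.
}\end{rem}

\section{Convergence rate for random square matrices}

In this section $m=n\to\infty$, the matrix $A$ is as in Proposition \ref{prop:iid}, and $Z$ is a deterministic partition depending on $n$, with $\vartheta_Z\to\vartheta\in[0,1]$. We work on the event that $A$ is invertible, whose probability tends to $1$.

The law of $A$ is now invariant only under permutations of the rows. We will show that a random permutation already makes the relevant entries of $X_2$ asymptotically Gaussian. Let $\pi$ be a uniform permutation of $\{1,\ldots,n\}$, independent of $A$, and write $M^\pi=(M_{\pi(i)\pi(j)})_{i,j}$. By Proposition \ref{prop:schur}, for skew-symmetric $M,H$,
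\be\label{perm}
\E\langle(\Pi M\Pi)^\pi,H\rangle^2=\frac{\|\Pi M\Pi\|_\F^2\,\|\Pi H\Pi\|_\F^2}{\binom{n-1}{2}}.
\ee

\subsection{A central limit theorem for the order of the rows}

\begin{lem}\label{lem:clt}
Let $H$ be a deterministic skew-symmetric matrix, depending on $n$, with $\|H\|\to0$ and $\|H\|_\F^2\to a<\infty$. Then $\langle K^\pi,H\rangle$ converges in distribution to $N(0,2a\vartheta/3)$.
\end{lem}

\begin{proof}
Replacing $H$ by $\Pi H\Pi$ does not change $\langle K^\pi,H\rangle$, and $\|H-\Pi H\Pi\|_\F\le2\|H\|\to0$. So assume $H\one=0$. Then $\langle K^\pi,H\rangle=\langle S^\pi,H\rangle$.

We first pass to independent variables. Let $t_1,\ldots,t_n$ be independent and uniform on $(0,1]$, and let $\pi(i)$ be the rank of $t_i$. Cut $(0,1]$ into consecutive left-open intervals $I_1,\ldots,I_p$ of lengths $f_1,\ldots,f_p$, and put $\chi(s,t)=\sgn(j-j')$ for $s\in I_j$, $t\in I_{j'}$. Then $S^\pi_{ij}=\chi(\pi(i)/n,\pi(j)/n)$. Let $\Delta_{ij}=S^\pi_{ij}-\chi(t_i,t_j)$.

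The pairs $(t_1,t_2)$ and $(\pi(1)/n,\pi(2)/n)$ are ordered in the same way. So $\Delta_{12}\ne0$ only if some interval contains one pair and not the other. With probability $1-o(1)$ we have $|t_i-\pi(i)/n|\le n^{-1/3}$ for $i=1,2$, and $|t_1-t_2|\ge3n^{-1/6}$. In that case such an interval has length at least $n^{-1/6}$, and one of its endpoints is within $n^{-1/3}$ of $t_1$ or $t_2$. There are at most $n^{1/6}$ intervals that long, so this has probability $O(n^{-1/6})$. Hence $\E\|\Delta\|_\F^2=o(n^2)$. The law of $\Delta$ is invariant under simultaneous permutations of rows and columns, so \eqref{perm} gives $\E\langle\Delta,H\rangle^2\to0$.

It remains to treat $W=\sum_{i,j}H_{ij}\chi(t_i,t_j)$. Put $g(s)=\int_0^1\chi(s,t)dt$ and $h(s,t)=\chi(s,t)-g(s)+g(t)$. Then $h$ is antisymmetric, $|h|\le3$, and $h$ has mean zero in each variable. Since $h(s,t)=K_{\lceil ns\rceil,\lceil nt\rceil}$, Lemma \ref{lem:K} gives $\E h(t_1,t_2)^2=\vartheta_Z/3$. As $H\one=0$,
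\[
W=\sum_{i<j}2H_{ij}h(t_i,t_j),\qquad v:=\E W^2=\frac23\vartheta_Z\|H\|_\F^2 .
\]
If $a\vartheta=0$, we are done. Otherwise we apply Proposition \ref{prop:dejong}. Its first condition holds because $\sum_jH_{ij}^2\le\|H\|^2\to0$.

For the second condition, put $\varepsilon=\|H\|^2\|H\|_\F^2\to0$. A term in the expansion of $\E W^4$ is a multigraph with four edges, and it vanishes if some vertex has degree one. The remaining terms are of four kinds.
\begin{itemize}
\item Two double edges with a common vertex, or one quadruple edge. Their total is bounded by a constant times $\sum_i(\sum_jH_{ij}^2)^2\le\varepsilon$.
\item Two vertex-disjoint double edges. By the same estimate, their total is $3v^2+O(\varepsilon)$.
\item A triangle with one edge doubled. The total is bounded by a constant times $\sum_{i,j}H_{ij}^2\sum_k|H_{ik}H_{jk}|\le\varepsilon$.
\item A cycle of length four. The expectation of the product of $h$ around a cycle is the same bounded number for all cycles. So the total is a bounded multiple of the sum of $H_{ij}H_{jk}H_{kl}H_{li}$ over distinct indices, which is $\tr H^4+O(\varepsilon)=O(\varepsilon)$.
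\end{itemize}
Thus $\E W^4/v^2\to3$, and the lemma follows.
\end{proof}

\subsection{Two estimates on the matrix}

Let $G_0$ be $G$ with its diagonal set to zero, and put $Q=(G_0\circ G_0)/n$.

\begin{lem}\label{lem:flat}
With probability tending to $1$, we have $\|Q-\one\one^\T\|\le n^{4/5}$.
\end{lem}

\begin{proof}
Let $M=Q-\one\one^\T+I$. Its diagonal is zero, and its other entries $G_{ij}^2/n-1$ have bounded moments of every fixed order. So $\E(M^2)_{ii}^2=O(n^2)$. For $i\ne k$, condition on rows $i$ and $k$ of $A$. Then $(M^2)_{ik}=\sum_{j\ne i,k}M_{ij}M_{jk}$ is a sum of i.i.d.\ terms with mean
\[
\mu=\Big(\frac{G_{ii}}n-1\Big)\Big(\frac{G_{kk}}n-1\Big)+\frac1{n^2}\Big(2G_{ik}^2+(\E A_{11}^4-3)\sum_rA_{ir}^2A_{kr}^2\Big).
\]
We have $\E\mu^2=O(n^{-2})$, so $\E(M^2)_{ik}^2\le n^2\E\mu^2+O(n)=O(n)$. Hence $\E\|M\|^4\le\E\|M^2\|_\F^2=O(n^3)$, and Markov's inequality applies.
\end{proof}

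\begin{lem}\label{lem:tail}
For every $J\ge2$ and $\varepsilon>0$,
\[
\limsup_{n\to\infty}\PP\Big[\sum_{k>J}s_k^{-2}>\varepsilon\Big]\le\frac{C}{J\varepsilon}.
\]
Consequently, $\sum_ks_k^{-2}$ is bounded in probability, and $\sum_k(s_k^\infty)^{-2}<\infty$ almost surely.
\end{lem}

\begin{proof}
Let $G'$ be the Gram matrix of the first $n-J$ rows, and let $\delta_i$ be the distance from the $i$-th of these rows to the span of the other $n-J-1$. By Cauchy interlacing,
\[
\sum_{k>J}s_k^{-2}\le\frac1n\tr(G')^{-1}=\frac1n\sum_{i\le n-J}\delta_i^{-2}.
\]
With probability tending to $1$, all $\delta_i\ge\sigma_1\ge1/n$. Proposition \ref{prop:iid}(2) with $r=J+1\ge3$ gives
\[
\E\min(\delta_i^{-2},n^2)\le\int_0^\infty\min\Big(1,\Big(\frac{C^2}{Ju}\Big)^{3/2}\Big)du+n^2e^{-cn}=\frac{3C^2}{J}+o(1).
\]
Now use Markov's inequality. The consequences follow from Proposition \ref{prop:iid}(3).
\end{proof}

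\subsection{The limit law}

\begin{thm}[Universality of the convergence rate]\label{thm:univ}
Let the entries of $A\in\RR^{n\times n}$ be independent copies of a fixed real subgaussian variable of mean $0$ and variance $1$. Let $Z$ be a deterministic row partition, depending on $n$, with $\vartheta_Z\to\vartheta$. If $\vartheta>0$, then for every $t>0$
\[
\lim_{n\to\infty}\PP\big[\eta_Z(A)\le t\,n^{3/2}\big]=F\Big(\frac1t\sqrt{\frac\vartheta6}\Big),
\]
where $F$ is given by \eqref{F}, and the right side is the distribution function of a probability law on $(0,\infty)$. If $\vartheta=0$, then $\eta_Z(A)/n^{3/2}\to0$ in probability.
\end{thm}

\begin{proof}
Since the rows of $A$ are exchangeable, we may replace $S$ by $S^\pi$ in Lemma \ref{lem:cayley}, and hence $K$ by $K^\pi$ in \eqref{X12}. By Proposition \ref{prop:iid}, $\kappa/n$ is bounded in probability, so $\|X_1\|/n^{3/2}\to0$ in probability. It is therefore enough to find the limit law of $\|X_2\|/n^{3/2}$.

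Let $\uu_k$ be the columns of $U$, and let $D_k=\diag(\uu_k)$. Then
\[
\frac{(X_2)_{kl}}{n^{3/2}}=\frac{Y_{kl}}{s_ks_l},\qquad Y_{kl}=\langle K^\pi,H^{kl}\rangle,\qquad H^{kl}=\frac{D_kG_0D_l-D_lG_0D_k}{2\sqrt n}.
\]
A direct computation gives
\be\label{gram}
\langle H^{kl},H^{k'l'}\rangle=\tfrac12(\uu_k\circ\uu_{k'})^\T Q(\uu_l\circ\uu_{l'})-\tfrac12(\uu_k\circ\uu_{l'})^\T Q(\uu_l\circ\uu_{k'}).
\ee
Put $\x=\sum_ks_k^{-2}\,\uu_k\circ\uu_k$. Its entries are $x_i=(G^{-1})_{ii}/n=\|A^{-1}\e_i\|^2/n$. By Proposition \ref{prop:iid}(1) and Lemma \ref{lem:flat}, with probability tending to $1$,
\be\label{good}
\max_ix_i\le n^{-19/20},\qquad\|Q-\one\one^\T\|\,\|\x\|^2\le n^{-1/10},\qquad\|G_0\|\le Cn .
\ee

\emph{Step 1: a fixed corner.} Fix $J$. For $k,k'\le J$ we have $|\uu_k\circ\uu_{k'}|\le s_J^2\,\x$ entrywise, and $s_J$ is bounded in probability. So \eqref{good} shows that $\|H^{kl}\|\le Cs_J^2n^{-9/20}$ for $k,l\le J$. It also shows that replacing $Q$ by $\one\one^\T$ in \eqref{gram} causes an error of at most $s_J^4n^{-1/10}$. Thus, for $k<l\le J$ and $k'<l'\le J$,
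\[
\|H^{kl}\|\to0,\qquad\langle H^{kl},H^{k'l'}\rangle\to\tfrac12\delta_{kk'}\delta_{ll'}
\]
in probability. Apply Lemma \ref{lem:clt}, conditionally on $A$, to linear combinations of the $H^{kl}$. It follows that the conditional characteristic function of $(Y_{kl})_{k<l\le J}$ converges in probability to that of independent $N(0,\vartheta/3)$ variables.

Let $(\xi_{kl})_{k,l\ge1}$ be a skew-symmetric array with independent standard Gaussians above the diagonal, independent of $(s_k^\infty)$. Put
\[
\Y_J=\Big\|\Big(\frac{\xi_{kl}}{s_k^\infty s_l^\infty}\Big)_{k,l\le J}\Big\|,\qquad\Y=\lim_{J\to\infty}\Y_J .
\]
The sequence $\Y_J$ is nondecreasing, and $0<\Y<\infty$ almost surely by Lemma \ref{lem:tail}. By the above and Proposition \ref{prop:iid}(3), the norm of the leading $J\times J$ corner of $X_2/n^{3/2}$ converges in distribution to $\sqrt{\vartheta/3}\,\Y_J$.

\emph{Step 2: the rest of the matrix.} By \eqref{perm} and Lemma \ref{lem:K}, for large $n$ and all $k,l$,
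\[
\E[Y_{kl}^2\,|\,A]\le\|H^{kl}\|_\F^2\le(\uu_k\circ\uu_k)^\T Q(\uu_l\circ\uu_l).
\]
Put $\y=\sum_{l>J}s_l^{-2}\,\uu_l\circ\uu_l$, so that $0\le\y\le\x$ entrywise. On the event \eqref{good},
\[
\E\Big[\sum_{\max(k,l)>J}\frac{Y_{kl}^2}{s_k^2s_l^2}\,\Big|\,A\Big]\le2\x^\T Q\y\le2\Big(\sum_ks_k^{-2}\Big)\Big(\sum_{l>J}s_l^{-2}\Big)+2n^{-1/10}.
\]
By Lemma \ref{lem:tail}, the Frobenius norm of the part of $X_2/n^{3/2}$ outside the corner tends to $0$ in probability when $n\to\infty$ and then $J\to\infty$. Together with Step 1, this proves that
\be\label{limit}
\frac{\eta_Z(A)}{n^{3/2}}\ \longrightarrow\ \sqrt{\frac\vartheta3}\;\Y\qquad\text{in distribution.}
\ee

\emph{Step 3: the law of $\Y$.} The variable $\Y$ does not depend on the distribution of the entries. So let $A$ be Gaussian, let $n$ be even, and let $\Omega$ be as in Proposition \ref{prop:mb}. Then
\[
\frac{1}{\sqrt n\,\sigma_{\min}(A^\T\Omega A)}=\frac{\|A^{-1}\Omega A^{-\T}\|}{\sqrt n}=\Big\|\Big(\frac{Y'_{kl}}{s_ks_l}\Big)_{k,l}\Big\|,\qquad Y'=\sqrt n\,U^\T\Omega U .
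\]
Here $U$ may be taken Haar distributed and independent of the singular values, and $\E(Y'_{kl})^2=n/(n-1)$ for $k\ne l$. The first $J$ columns of $U$ have the law of $\Gamma(\Gamma^\T\Gamma)^{-1/2}$, where $\Gamma$ is an $n\times J$ standard Gaussian matrix. We have $\Gamma^\T\Gamma/n\to I$ in probability, and $\Gamma^\T\Omega\Gamma$ is a sum of $n/2$ i.i.d.\ matrices. By the central limit theorem, $(Y'_{kl})_{k,l\le J}$ converges in distribution to $(\xi_{kl})_{k,l\le J}$. Lemma \ref{lem:tail} controls the remaining entries as in Step 2. So the displayed variable converges in distribution to $\Y$.

Since $F$ is continuous, Proposition \ref{prop:mb} now gives $\PP[\Y\le y]=F(1/(\sqrt2\,y))$ for $y>0$. Substituting this into \eqref{limit} finishes the proof.
\end{proof}

For single rows $\vartheta=1$. By Proposition \ref{prop:sweeps}, the cyclic algorithm then needs of the order of $n^{5/2}$ reflections to halve every initial error. For the randomised reflective algorithm, take the initial error along the right singular vector of $\sigma_1$. The mean error after $k$ steps is $(1-2/\kappa_\F^2)^k$ times the initial one \cite{steinerberger}. So at least $c\kappa_\F^2$ reflections are needed to halve the expected error of the average, and $\kappa_\F^2$ has order $n^3$. On these systems the fixed cyclic order is thus faster than random sampling by a factor of order $\sqrt n$.

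\section{Some final comments}

Both theorems count sweeps. A sweep with large blocks is more expensive than one with single rows, because of the pseudoinverses in \eqref{alg}. The theorems show that, in the two settings considered here, this extra work reduces the number of sweeps by at most a constant factor as long as there are three or more equal blocks. The order can improve only when $\vartheta_Z\to0$, that is, when two blocks contain almost all the rows. We also note that the Haar matrix in Theorem \ref{thm:haar} describes a typical system with given singular values. It is not proposed as a cheap preconditioner.

We have assumed full row rank throughout. When the rows are dependent, the algorithm may fail to converge \cite{shao23,shao24}, and the formula of Lemma \ref{lem:cayley} acquires a Schur complement with respect to the null space of $A^\T$. Our estimates do not cover this case, and in particular they say nothing about overdetermined systems.

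\end{document}
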